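# What Is a Budget Worth Subject to Invariants? The Worst-Case Cost of Extending Zero-Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy budget takes its meaning from the pairs of data sets it compares. Bailie, Gong, and Meng accommodate exactly published statistics, called invariants, by comparing only data sets that agree on them. We ask what budget is needed to reproduce such a release with a mechanism that protects all pairs, when that mechanism may be tailored to the known values of the invariants. For pure differential privacy, twice the stated budget is known to suffice. We show that no constant factor suffices for zero-concentrated differential privacy (zCDP), and we determine the worst case up to constants.

Consider $n$ records with polynomially many possible values, and a zCDP budget $\rho^2\in[n^{-1/10},\ln n]$ that holds subject to invariants. In the worst case, reproducing the release within a fixed total variation distance $\beta\in(0,1/4]$ costs $\Theta\big(\rho^{4/3}(\ln n)^{1/3}\big)$. Reproducing it exactly costs $\Theta(\ln n)$, an order of budget that suffices to publish the entire data set. The upper bounds hold for all mechanisms and all invariants. The lower bounds are attained by discrete Gaussian noise, with invariants that are specially constructed weighted totals rather than those of the U.S. Census.

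## Media Summary

Statistical agencies publish some totals exactly, add noise to everything else, and summarize the resulting protection in a single number. One way to compute this number is to disregard every hypothetical population that conflicts with the exact totals. This article works out how much smaller the number can become as a result. For the type of guarantee used in the 2020 U.S. Census, suitably designed totals can make the reduction arbitrarily large, although simple regional head counts cannot.

## 1. Motivations and Contributions

### 1.1. Budgets Under the Constraint of Invariants

Bailie et al. (2025a) describe two disclosure control methods in terms of differential privacy (DP) *subject to invariants*. The possible data sets are divided into universes according to the values of the invariants, and the DP inequality is imposed only within each universe. In this sense their Permutation Swapping Algorithm satisfies pure DP. In the same sense, the TopDown Algorithm (Abowd et al., 2022) satisfies zCDP (Bun & Steinke, 2016).

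Their proof for TopDown (their Theorem 2) does not use the invariants to lower the budget. It starts from noisy measurements that satisfy zCDP on the whole domain, restricts this guarantee to each universe, and treats the remaining computation as post-processing. Yet their Proposition 3 shows that restricting to smaller universes can only lower a mechanism's protection loss, and a companion paper warns that this can be exploited (Bailie et al., 2025b). How far, then, can a budget of this kind be improved by taking full advantage of the invariants?

Some improvements are uninformative. A measurement may spend budget on a statistic that the invariants already determine, and could be replaced by a cheaper one. The appropriate benchmark is therefore the *cheapest* mechanism that satisfies zCDP on the whole domain and reproduces the release on the universe at hand. We call its budget the *unrestricted cost* of the release.

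For pure DP, the extension theorem of Borgs et al. (2018) settles the matter. An $\varepsilon$-DP mechanism on any subset of a metric space extends exactly to a $2\varepsilon$-DP mechanism on the whole space. Hence a budget for swapping always converts at a factor of at most two. To our knowledge, the corresponding question for zCDP has not been answered.

### 1.2. Our Main Contributions

First, we construct a release whose zCDP budget subject to invariants is far below its unrestricted cost (Section 3). The mechanism adds independent discrete Gaussian noise to counts. With a budget as small as $n^{-1/10}$ subject to the invariants, reproducing it exactly can cost order $\ln n$. With a budget of one, even reproducing it within total variation distance $1/4$ can cost order $(\ln n)^{1/3}$. These bounds apply to every competing mechanism, Gaussian or otherwise.

Second, we prove two extension theorems for zCDP, valid for every mechanism on every subset of a finite domain (Section 4). For records with polynomially many values and budgets in $[n^{-1/10},\ln n]$, they match the example up to constants, both for exact reproduction and for any fixed tolerance in $(0,1/4]$.

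Third, we draw the consequence for budget accounting (Section 4.2). If approximate reproduction costs $\mathcal C$, then no invariants can justify a budget below order $\min\{\mathcal C,\ \mathcal C^{3/2}/\sqrt{\ln\Delta}\}$, where $\Delta$ bounds the number of neighbors of a data set.

Section 5 discusses the limits of these results. Appendix A reviews related work, and Appendices B–D contain the proofs.

## 2. Invariants and the Unrestricted Cost of a Release

Throughout, the domain $\mathcal X$ is finite. The input metric $d$ is the shortest-path distance of a connected graph on $\mathcal X$ in which each data set has at most $\Delta\ge2$ neighbors. For all data sets of $n$ records from a set $R$, ordered or unordered, the Hamming distance has this form with $\Delta\le n|R|$. Invariants are a function $\boldsymbol c$ on $\mathcal X$, and its level sets are the universes.

Write $P_x$ for the output distribution of a mechanism $T$ on input $x$, and $D_\alpha$ for the Rényi divergence of order $\alpha$. We say that $T$ *has budget $\rho^2$ on* $\mathcal D\subset\mathcal X$ if

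$$
D_\alpha(P_x\|P_{x'})\le\alpha\rho^2d(x,x')^2\qquad\text{for all }\alpha>1\text{ and }x,x'\in\mathcal D. \tag{1}
$$

It has budget $\rho^2$ *subject to* $\boldsymbol c$ if (1) holds on every universe. This is the specification $\rho$-DP$(\mathcal X,\mathscr D_{\boldsymbol c},d,D_{\mathrm{NoR}})$ of Bailie et al. (2025a). As in their article, $\rho^2$ is the usual zCDP parameter.

A budget on $\mathcal X$ itself is called *unrestricted*. By group privacy (Bun & Steinke, 2016, Proposition 5.3), an unrestricted budget need only be checked on neighbors.

**Definition 1.** For $0\le\beta<1$, the *unrestricted cost* $\mathcal C_\beta(T,\mathcal D)$ is the infimum of $\tau^2$ over all mechanisms $M$ on $\mathcal X$ such that

1. $M$ has unrestricted budget $\tau^2$; and
2. for every $x\in\mathcal D$, the distribution of $M(x)$ is within total variation distance $\beta$ of $P_x$.

The mechanism $M$ may depend on $\mathcal D$ and may use an additional output symbol $\bot$.

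Because the invariants are constant on $\mathcal D$, any post-processing that uses them can be built into $M$. Thus a release that first measures and then adjusts to the invariants, as TopDown does, costs at most the unrestricted budget of its measurement. The cost does not include whatever the invariants themselves disclose.

## 3. How Large Can the Discount Be?

### 3.1. Totals That Keep Data Sets Apart

Let $n=k+t$, and fix a prime $p\in(n,2n]$. For $1\le i\le k$ and $1\le j\le t$, let $a_{ji}\in\{1,\dots,p-1\}$ be the inverse of $k+j-i$ modulo $p$. Define

$$
\mathcal X=\{0,1\}^k\times\{0,\dots,2n^2\}^t,\qquad c_j(y,v)=\sum_{i=1}^ka_{ji}y_i+v_j\quad(1\le j\le t). \tag{2}
$$

We use the Hamming distance, so that $\Delta\le2n^3$. Each invariant is the total of a nonnegative integer variable over the $n$ records. If each record is given its own identifier, the ordered and unordered Hamming distances coincide.

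Let $T_s(y,v)=y+\xi$, where $\xi_1,\dots,\xi_k$ are independent with $\Pr(\xi_i=j)\propto e^{-s^2j^2}$ on $\mathbb Z$. Shifting this distribution by one, in either direction, gives a Rényi divergence of at most $\alpha s^2$ (Canonne et al., 2020). Hence $T_s$ has unrestricted budget $s^2$.

**Proposition 1.** *Subject to the invariants in (2), $T_s$ has budget $s^2/(t+1)$. Moreover, the universe $\mathcal D_0=\{c_1=\dots=c_t=2n^2\}$ contains a data set $(y,v(y))$ for every $y\in\{0,1\}^k$.*

*Proof.* Modulo $p$, the matrix $(a_{ji})$ is a Cauchy matrix, so all its square submatrices are nonsingular. Take distinct $(y,v)$ and $(y',v')$ in one universe, and let $d$ be their distance. Then $y$ and $y'$ differ in some number $h\ge1$ of positions.

Suppose $h\le t$. At most $h-1$ of the sums $\sum_ia_{ji}(y_i-y_i')$ can vanish, since otherwise an $h\times h$ submatrix would be singular modulo $p$. So $v$ and $v'$ differ in at least $t-h+1$ positions, and $d\ge t+1$. If $h>t$, then $d\ge t+1$ trivially.

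In both cases $h\le d\le d^2/(t+1)$. By independence, the divergence between the two outputs is at most $\alpha s^2h$, which proves the first claim. For the second, take $v_j(y)=2n^2-\sum_ia_{ji}y_i\ge0$. ∎

### 3.2. No Unrestricted Mechanism Earns the Discount

The invariants thus divide the budget by $t+1$. The next theorem shows that, for suitable $t$ and $s$, replacing $T_s$ by any other unrestricted mechanism saves only a constant factor.

**Theorem 1.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $n^{-1/10}\le\rho^2\le\ln n$, and $0\le\beta\le1/4$. Put*

$$
\Gamma=\min\Big\{\ln n,\ \big(\rho^4\ln(n/\beta)\big)^{1/3}\Big\},
$$

*with $\Gamma=\ln n$ when $\beta=0$. Take $t=\lceil\Gamma/\rho^2\rceil$ in (2), and $s^2=\Gamma/400$. Then $T_s$ has budget $\rho^2$ subject to the invariants, and*

$$
\mathcal C_\beta(T_s,\mathcal D_0)\ge c_0\Gamma .
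$$

Few invariants are needed. For $\rho=1$, there are $O((\ln n)^{1/3})$ of them when $\beta>0$ is fixed, and $O(\ln n)$ when $\beta=0$.

The proof is in Appendix C. Here is an outline for fixed $\beta>0$. An attacker looks for noisy counts that lie of order $\sqrt{\ln n}$ standard deviations from the center. There are polynomially many of these, and each identifies its bit with log-odds of order $s\sqrt{\ln n}$. Any mechanism $M$ that imitates $T_s$ on $\mathcal D_0$ must permit the same attack.

Now consider the data sets $(y,0)$. Each lies within distance $t$ of $\mathcal D_0$, yet flipping one bit of $y$ leads to a *neighboring* data set. If $M$ has unrestricted budget $\tau^2$ and $\tau t\ll\sqrt{\ln n}$, the attack still succeeds at every $(y,0)$ with probability at least $1/n$. A recursion on the number of wrong guesses shows that even this requires $\tau\gtrsim s$. Since $s^2\asymp t\rho^2$, we obtain

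$$
\tau^2\gtrsim\min\{t\rho^2,\ (\ln n)/t^2\}.
$$

The right side is largest at $t\asymp(\ln n/\rho^2)^{1/3}$.

## 4. The Example Is the Worst Case

### 4.1. Two Extension Theorems

**Theorem 2.** *Let $\mathcal D$ be any nonempty subset of $\mathcal X$. Let $T$ be any mechanism, with any measurable output space, that has budget $\rho^2$ on $\mathcal D$. Then:*

*(A) $\ \mathcal C_0(T,\mathcal D)\le144\rho^2+48\ln(2\Delta)$.*

*(B) For an absolute constant $C$ and all $0<\beta\le1/4$,*

$$
\mathcal C_\beta(T,\mathcal D)\le C\ln(1/\beta)\Big\{\rho^2+\big(\rho^4\ln(\Delta/\beta)\big)^{1/3}\Big\}.
$$

The theorem uses $T$ only on $\mathcal D$. It therefore also covers domains cut out by edit constraints: extend to the full Hamming space, then restrict.

The proofs are in Appendix D. The difficulty in (B) is that all Rényi orders must be controlled on all edges at once. By convex duality, it suffices to control an arbitrary weighted average over edges, and the weights define a random walk. To each data set we assign a $q$th power mean of the output densities that this walk reaches in $\mathcal D$, discounting a walk of length $r$ by roughly $e^{-Kr^2}$.

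These functions have bounded mass if $K\gtrsim q\rho^2$. The power mean controls the orders up to $q$, and the degree bound controls the higher orders if $K\gtrsim(\ln\Delta)/q^2$. The resulting budget is of order $K$. We therefore balance the same two terms as in Section 3.2, with $q$ in the role of $t$.

### 4.2. The Exchange Rate

**Corollary 1.** *Let $n\ge n_0$ and $n^{-1/10}\le\rho^2\le\ln n$. Take the supremum of $\mathcal C_\beta(T,\mathcal D)$ over all $n$-record domains with $\Delta\le n^4$, all invariants, all their universes $\mathcal D$, and all $T$ with budget $\rho^2$ subject to the invariants. This supremum is*

$$
\Theta(\ln n)\quad\text{if }\beta=0,\qquad\qquad\Theta\big(\rho^{4/3}(\ln n)^{1/3}\big)\quad\text{if }0<\beta\le1/4,
$$

*with constants depending only on $\beta$.*

*Proof.* Combine Theorems 1 and 2, noting that $\rho^2\le(\rho^4\ln n)^{1/3}\le\ln n$ in this range. ∎

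Any larger fixed power of $n$ may replace $n^4$, at the price of different constants.

To put the first rate in context, apply randomized response with parameter $\varepsilon=\ln(n^2|R|)$ to each record. This publishes the whole data set correctly with probability at least $1-1/n$. It satisfies $D_\alpha\le\varepsilon$ on neighbors, so its unrestricted budget is $O(\ln n)$ when $|R|$ is polynomial in $n$.

Read in reverse, Theorem 2(B) limits every attempt to lower a budget by appeal to invariants. If $\mathcal C=\mathcal C_{1/4}(T,\mathcal D)$, then every valid budget for $T$ on $\mathcal D$ satisfies

$$
\rho^2\ \ge\ c\min\Big\{\mathcal C,\ \frac{\mathcal C^{3/2}}{\sqrt{\ln\Delta}}\Big\} \tag{3}
$$

for an absolute constant $c>0$. Theorem 1 attains (3), up to a constant, throughout its range of budgets.

**Remark 1.** The same rates hold for Gaussian DP, where (1) is replaced by the requirement that each pair be $\mu\,d(x,x')$-GDP. A $\mu$-GDP pair satisfies $D_\alpha\le\alpha\mu^2/2$ (Dong et al., 2022). Conversely, a pair with $D_\alpha\le\alpha\rho^2$ for all $\alpha>1$, in both directions, is $\sqrt8\rho$-GDP (Chen et al., 2026, Theorems 6 and 7). So only the constants change.

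### 4.3. What If the Invariants Are Population Totals?

Simple invariants behave much better than the worst case. The following is a routine use of the smooth projections of Blocki et al. (2013).

**Proposition 2.** *Let $\mathcal X$ consist of all multisets of $n$ records from $R$. Let the invariants be the numbers of records in the classes of a partition of $R$. If $T$ has budget $\rho^2$ on a universe $\mathcal D$, then $\mathcal C_0(T,\mathcal D)\le4\rho^2$.*

*Proof.* Order each class, and let $n_g$ be the count of class $g$ in $\mathcal D$. Given $x\in\mathcal X$, sort its records in class $g$, append $n_g$ copies of the last element of that class, and keep the first $n_g$ entries. Doing so for every class defines a map $\pi:\mathcal X\to\mathcal D$ that fixes $\mathcal D$.

Inserting or deleting a record changes at most one record of the result. Hence $\pi$ sends neighbors to data sets at distance at most two, and we may take $M=T\circ\pi$. ∎

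## 5. Discussion

Bailie et al. (2025a) stress that a budget must be read together with the other components of its specification. Our results show that two of those components, the invariants and the output premetric, interact. Under pure DP, the budget on any universe determines the unrestricted cost to within a factor of two. Under zCDP, the conversion depends on the geometry of the universe, and it can range from a constant factor to the rates of Corollary 1.

A custodian whose measurements have an unrestricted zCDP budget should therefore report that fact, even though the final release has invariants. In general it cannot be recovered from the guarantee subject to invariants.

These results do not revise any published census budget. They are asymptotic, and their constants are far from optimized. The invariants in Theorem 1 are designed for the purpose, while Proposition 2 omits the housing and edit constraints of the actual census.

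Three questions remain open. Our example uses weighted totals, and we do not know the worst case when all invariants are unweighted counts. When $\beta$ tends to zero but stays positive, our upper and lower bounds can differ by a factor of order $\ln(1/\beta)$. Finally, Theorem 2 is an existence result and supplies no efficient algorithm.

## Appendix A. Other Related Work

The closest result is the pure DP theorem of Borgs et al. (2018). It followed extension methods for graph statistics (Blocki et al., 2013; Kasiviswanathan et al., 2013), and it remains the general tool in that area (e.g., Klopp & Zadik, 2026). Among other treatments of invariants, Gao et al. (2022) impose DP on a projection of the output, and Cho and Awan (2024) redefine adjacency within a universe. Our question instead compares a guarantee within a universe to the best guarantee on the whole domain.

Several ideas in our proofs have earlier sources.

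- Lipschitz maps from subsets of $\ell_1$ into Hilbert space need not extend with bounded loss (Johnson & Lindenstrauss, 1984). Our two copies of the cube, $\{(y,v(y))\}$ and $\{(y,0)\}$, are modeled on the two-layer examples in that literature (see Naor & Rabani, 2017). Such results obstruct the extension of a query before Gaussian noise is added. Theorem 1 must also exclude all other mechanisms, including those that usually abort outside the universe.
- The Cauchy matrix in (2) gives a standard maximum distance separable code.
- Lemma 3 is a zCDP form of the recursion used in one-run privacy auditing by Mahloujifar et al. (2024), following Steinke et al. (2023).
- Reducing an extension problem to a Markov chain by duality, and then averaging along the chain, is an idea of Ball (1992). We use it in Theorem 2(B).
- Theorem 2(A) modifies the density envelope of Borgs et al. (2018) by letting its slope depend on the output.

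## Appendix B. Two Lemmas on Rényi Divergence

For positive functions $f,g$ and $\alpha\ge1$, write $H_\alpha(f,g)=\int f^\alpha g^{1-\alpha}$. For probability densities, $H_\alpha=\exp\{(\alpha-1)D_\alpha\}$. We use the following standard facts.

- $H_\alpha$ is jointly convex and homogeneous of degree one, and hence subadditive.
- $H_\alpha(f,g)\ge(\int f)^\alpha(\int g)^{1-\alpha}$, by Hölder's inequality.
- $D_\alpha$ is nondecreasing in $\alpha$ and does not increase under post-processing.

The first lemma is a well-known consequence of probability preservation (Mironov, 2017).

**Lemma 1.** *If $D_\alpha(P\|Q)\le\alpha\sigma^2$ for all $\alpha>1$, then every event $E$ satisfies*

$$
\sqrt{-\ln Q(E)}\le\sqrt{-\ln P(E)}+\sigma .
$$

*Proof.* Hölder's inequality gives $P(E)\le\big(e^{\alpha\sigma^2}Q(E)\big)^{(\alpha-1)/\alpha}$. Put $z=\sqrt{-\ln Q(E)}$. The claim is immediate unless $0<\sigma<z<\infty$. In that case, $\alpha=z/\sigma$ gives $-\ln P(E)\ge(z-\sigma)^2$. ∎

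**Lemma 2.** *Let $b\ge1$ and $A>0$. Let $f,g$ be positive integrable functions, each with integral at least $e^{-b}$. Suppose that $H_\alpha(f,g)$ and $H_\alpha(g,f)$ are at most $e^{b+A\alpha^2}$ for all $\alpha\ge2$. Then their normalizations $P,Q$ satisfy*

$$
D_\alpha(P\|Q)\le15000\,Ab\,\alpha\qquad\text{for all }\alpha>1 .
$$

*Proof.* Let $F=\int f$ and $G=\int g$. Since $G^\alpha F^{1-\alpha}\le H_\alpha(g,f)$, for $\alpha\ge2$ we have

$$
H_\alpha(P,Q)=F^{-\alpha}G^{\alpha-1}H_\alpha(f,g)\le\frac{H_\alpha(f,g)H_\alpha(g,f)}{FG}\le e^{b'+A'\alpha^2},
$$

where $b'=4b$ and $A'=2A$. This bound, and those derived from it below, also hold with $P$ and $Q$ exchanged.

For $\alpha\ge\max\{2,\sqrt{b'/A'}\}$, it follows that $D_\alpha\le4A'\alpha$. By monotonicity, $D_\alpha\le\max\{8A'\alpha,\,4\sqrt{A'b'}\}$ for all $\alpha>1$. Setting $\gamma=1/(8\sqrt{A'b'})$, we obtain

$$
D_\alpha\le\frac{\alpha}{2\gamma^2}\qquad\text{whenever }\alpha>1\text{ and }\alpha\ge\gamma. \tag{4}
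$$

It remains to treat $1<\alpha<\gamma$. For $j\ge2$ we have $\alpha^j-\alpha\le\alpha(\alpha-1)(j-1)\alpha^{j-2}$. Expanding in a power series therefore gives, for all real $z$,

$$
e^{\alpha z}-1-\alpha(e^z-1)\le\tfrac12\alpha(\alpha-1)z^2e^{\alpha|z|}\le\alpha(\alpha-1)\gamma^{-2}e^{2\gamma|z|}.
$$

Substitute $Z=\ln(dP/dQ)$ for $z$ and take expectations under $Q$. The left side becomes $H_\alpha(P,Q)-1$. By (4) and $\gamma>1$,

$$
\mathbb E_Qe^{2\gamma|Z|}\le H_{2\gamma}(P,Q)+H_{2\gamma+1}(Q,P)\le e^2+e^3\le28 .
$$

Thus $D_\alpha\le(H_\alpha-1)/(\alpha-1)\le28\alpha/\gamma^2$. Since $\gamma^{-2}=512Ab$, this and (4) prove the lemma. ∎

## Appendix C. Proof of Theorem 1

Write $L=\ln n$. A *list* consists of guesses for the bits at $m$ distinct positions.

**Lemma 3.** *Let $k\le n$. Let $G$ be a mechanism on $\{0,1\}^k$ with unrestricted budget $\tau^2$, whose output is a list or $\bot$. For a uniformly random input, let $E_j$ be the probability that $G$ outputs a list with exactly $j$ wrong guesses. If $j<m$ and $E_j\ge n^{-2}$, then*

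$$
E_{j+1}\ge\frac{m-j}{j+1}\exp\big(-2\tau\sqrt{3L}-\tau^2\big)\,E_j .
$$

*Proof.* Let $Y\in\{0,1\}^k$ and $I\in\{1,\dots,k\}$ be uniform and independent. Let $Y'$ be $Y$ with bit $I$ flipped. Write $P$ for the law of $(Y,I,G(Y))$ and $Q$ for the law of $(Y,I,G(Y'))$. Averaging $H_\alpha$ over $(Y,I)$ shows that $D_\alpha(P\|Q)\le\alpha\tau^2$.

Let $S$ be the event that the output is a list which, judged against $Y$, has exactly $j$ errors and contains a correct guess at position $I$. Then $P(S)=(m-j)E_j/k\ge n^{-3}$.

Judged against $Y'$, the same event says that the list has exactly $j+1$ errors, one of them at $I$. Since $Y'$ is uniform and independent of $I$, we get $Q(S)=(j+1)E_{j+1}/k$. Lemma 1 gives $Q(S)\ge P(S)\exp(-2\tau\sqrt{3L}-\tau^2)$, as required. ∎

*Proof of Theorem 1.* All estimates below hold once $n$ exceeds an absolute constant. Put $B=\ln(n/\beta)\in[L,\infty]$. Since $\rho^2\le L$, we have $\rho^2\le\Gamma\le L$. Hence

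$$
t\le2\Gamma/\rho^2\le2n^{0.1}L,\qquad k\ge n/2,\qquad n^{-0.05}/20\le s\le\sqrt L/20 .
$$

Also $s^2/(t+1)\le\rho^2$, so Proposition 1 gives the stated budget.

**Step 1: An attack on $T_s$.** Let $J=\lfloor\sqrt L/(20s)\rfloor\ge1$, so that $s^2(J+1)^2\le L/100$. Guess $y_i=1$ when the $i$th output equals $J+1$. Guess $y_i=0$ when it equals $-J$. Otherwise make no guess.

Whatever the value of $y_i$, a correct guess has probability $e^{-s^2J^2}/\Sigma$ and a wrong guess has probability $e^{-s^2(J+1)^2}/\Sigma$, where

$$
\Sigma=\sum_{j\in\mathbb Z}e^{-s^2j^2}\le1+\sqrt\pi/s\le40n^{0.05}.
$$

The log-odds in favor of a guess being correct are $\epsilon=s^2(2J+1)$, and

$$
n^{-0.05}/400\le s\sqrt L/20\le\epsilon\le L/100. \tag{5}
$$

The attack outputs its first $m=\lfloor n^{0.9}\rfloor$ guesses, or $\bot$ if it has made fewer.

Define $\eta_i=1/(1+e^{i\epsilon/3})$ for $i=1,2,3$. On $[0,\epsilon]$, the function $1/(1+e^z)$ decreases at rate at least $e^{-\epsilon}/4$. By (5),

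$$
\min\{\eta_1-\eta_2,\ \eta_2-\eta_3\}\ge\epsilon e^{-\epsilon}/12\ge n^{-0.1}. \tag{6}
$$

Say that the attack *succeeds* if it outputs a list with at most $\eta_2m$ errors. The total number of guesses is binomial with mean at least $n^{0.94}/80\ge2m$. Given the guessed positions, and provided there are at least $m$ of them, the number of errors in the list is $\mathrm{Binomial}(m,\eta_3)$. By the Chernoff and Hoeffding bounds and (6), the attack on $T_s$ fails on any input with probability at most

$$
e^{-m/4}+e^{-2mn^{-0.2}}\le e^{-\sqrt n}.
$$

**Step 2: Leaving the universe.** Set $c_0=12000^{-2}$. Suppose, for a contradiction, that some $M$ as in Definition 1 has unrestricted budget $\tau^2\le c_0\Gamma$. Apply the attack to the output of $M$, treating $\bot$ as a failure. At $(y,v(y))\in\mathcal D_0$, it fails with probability at most $\beta'=\beta+e^{-\sqrt n}\le1/2$.

The data set $(y,0)$ is within distance $t$ of $(y,v(y))$, and

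$$
(\tau t)^2\le4c_0\Gamma^3/\rho^4\le4c_0\min\{B,\ n^{0.2}L^3\}. \tag{7}
$$

We claim that the attack succeeds at every $(y,0)$ with probability at least $1/n$. There are two cases.

- If $\beta\ge1/n$, then $B\le2L$. Apply Lemma 1 to the event of success. By (7), its probability at $(y,0)$ is at least $\exp\{-(\sqrt{\ln2}+\sqrt{8c_0L})^2\}\ge1/n$.
- If $\beta<1/n$, put $U=\min\{B/2,\sqrt n\}\ge L$. Then $\beta\le e^{-B/2}$, so $\beta'\le2e^{-U}$. Also $\tau t\le\sqrt U/4$ by (7). Apply Lemma 1 to the event of failure. Its probability at $(y,0)$ is at most $\exp\{-(\sqrt{U-\ln2}-\sqrt U/4)^2\}\le1/2$.

**Step 3: The contradiction.** Let $G(y)$ be the result of the attack on $M(y,0)$. This mechanism has unrestricted budget $\tau^2$ on $\{0,1\}^k$. By Step 2, some $j_0\le\eta_2m$ has $E_{j_0}\ge n^{-2}$. By (5) and $\tau\le\sqrt L$,

$$
2\tau\sqrt{3L}+\tau^2\le5\sqrt{c_0\Gamma L}=100\sqrt{c_0}\,s\sqrt L\le\epsilon/6 .
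$$

Whenever $j+1\le\eta_1m$, we have $(m-j)/(j+1)\ge(1-\eta_1)/\eta_1=e^{\epsilon/3}$. Lemma 3 and induction now give

$$
E_{j+1}\ge e^{\epsilon/6}E_j\qquad\text{for }j_0\le j<\lfloor\eta_1m\rfloor .
$$

By (6) there are at least $n^{0.8}/2$ such steps, and by (5) we have $\epsilon\ge n^{-0.1}$. Therefore

$$
E_{\lfloor\eta_1m\rfloor}\ge n^{-2}\exp(n^{0.7}/12)>1,
$$

which is impossible. ∎

## Appendix D. Proof of Theorem 2

We may assume that $\rho>0$ and $|\mathcal X|\ge2$, since otherwise a constant mechanism works. By (1), the measures $P_x$ for $x\in\mathcal D$ are mutually absolutely continuous. They therefore have positive, finite densities $p_x$ with respect to a common measure, and

$$
H_\alpha(p_x,p_{x'})\le\exp\{\alpha(\alpha-1)\rho^2d(x,x')^2\}. \tag{8}
$$

For $w\in\mathcal X$, let $\pi(w)$ be a nearest point of $\mathcal D$. The triangle inequality gives

$$
d(\pi(w),x)\le2d(w,x)\qquad\text{for all }x\in\mathcal D. \tag{9}
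$$

### D.1. Exact Extension

Let $\kappa=3\rho^2+\ln(2\Delta)$. At most $\Delta^r$ data sets lie at distance $r$ from a given one. Hence, for every $u\in\mathcal X$,

$$
\sum_{w\in\mathcal X}e^{-\kappa d(u,w)^2}\le2. \tag{10}
$$

**Step 1: A slope that depends on the output.** For distinct $x,x'\in\mathcal D$ at distance $r$, define

$$
Z_{xx'}=\frac{\ln(p_x/p_{x'})-\kappa r^2}{r},\qquad\lambda_x=\max\Big\{0,\ \max_{x'\in\mathcal D\setminus\{x\}}Z_{xx'}\Big\}.
$$

Pointwise on the output space, we then have

$$
p_x\le p_{x'}\exp\{\lambda_xd(x,x')+\kappa d(x,x')^2\}\qquad\text{for all }x,x'\in\mathcal D. \tag{11}
$$

For $a\ge0$, applying (8) at order $2+a/r$ gives

$$
\int p_xe^{(a+r)Z_{xx'}}\le\exp\{\rho^2(a+r)(a+2r)-\kappa r(a+r)\}\le e^{\rho^2a^2}(2\Delta)^{-r}.
$$

Moreover, $e^{a\lambda_x}\le1+\sum_{x'\ne x}e^{(a+d(x,x'))Z_{xx'}}$. Summing over $x'$ yields

$$
\int p_xe^{a\lambda_x}\le2e^{\rho^2a^2}. \tag{12}
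$$

**Step 2: The construction.** For $u\in\mathcal X$, put $f_u=\sum_{w\in\mathcal X}f_{u,w}$, where

$$
f_{u,w}=p_{\pi(w)}\exp\{-2\lambda_{\pi(w)}d(u,w)-5\kappa d(u,w)^2\}.
$$

The term $w=u$ and (10) show that $1\le\int f_u\le2$. For $x\in\mathcal D$, (9) and (11) give $f_{x,w}\le p_xe^{-\kappa d(x,w)^2}$. Hence $p_x\le f_x\le2p_x$.

Let $M(u)$ have density $p_u$ if $u\in\mathcal D$, and density $f_u/\int f_u$ otherwise. Then $M$ agrees with $T$ on $\mathcal D$. In both cases, the density of $M(u)$ lies between $f_u/2$ and $f_u$.

**Step 3: The budget.** Let $u,v$ be neighbors, let $\alpha\ge2$, and write $r=d(u,w)$. Since $d(v,w)\le r+1$,

$$
f_{u,w}/f_{v,w}\le\exp\{2\lambda_{\pi(w)}+5\kappa(2r+1)\}.
$$

By (12), together with $10\alpha r\le4r^2+\tfrac{25}{4}\alpha^2$ and $5\alpha\le\tfrac52\alpha^2$,

$$
H_\alpha(f_{u,w},f_{v,w})\le2\exp\{-5\kappa r^2+5\alpha\kappa(2r+1)+4\rho^2\alpha^2\}\le2e^{-\kappa r^2+11\kappa\alpha^2}.
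$$

Subadditivity and (10) give $H_\alpha(f_u,f_v)\le4e^{11\kappa\alpha^2}$. Consequently,

$$
H_\alpha(M(u),M(v))\le2^{\alpha+1}e^{11\kappa\alpha^2}\le e^{12\kappa\alpha^2}.
$$

Thus $D_\alpha\le24\kappa\alpha$ for $\alpha\ge2$. By monotonicity, $D_\alpha\le48\kappa\alpha$ for all $\alpha>1$. This proves (A). ∎

### D.2. Approximate Extension

Set

$$
\theta=\beta/2,\qquad\ell=\ln(2\Delta/\beta),\qquad q=\max\{2,(\ell/\rho^2)^{1/3}\},\qquad K=8q\rho^2 .
$$

These choices ensure that

$$
\max\{\ln(2\Delta),\ \ln(1/\theta)\}\le q^2K,\qquad K\le16\rho^2+8(\rho^4\ell)^{1/3}. \tag{13}
$$

Define $\psi(z)=\sup_{\alpha\ge1}z^\alpha e^{-4K\alpha^2}$, a finite convex function on $(0,\infty)$. For a family $f=(f_v)_{v\in\mathcal X}$ of positive functions and an ordered pair $(v,u)$ of neighbors, put

$$
\Phi_{vu}(f)=\int f_v\,\psi(f_u/f_v).
$$

This functional is convex in $f$, because the perspective of a convex function is jointly convex. Call $f$ *admissible* if

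- $f_x\ge p_x$ for all $x\in\mathcal D$;
- $\int f_v\le1+\theta$ for all $v\in\mathcal X$; and
- every $\Phi_{vu}(f)$ is finite.

The admissible families form a convex set.

**Lemma 4.** *Let $W$ be a Markov kernel on $\mathcal X$ that moves only to neighbors and gives each neighbor probability at least $1/(2\Delta)$. Then some admissible family $f$ satisfies*

$$
\sum_uW(v,u)\,\Phi_{vu}(f)\le3/\theta\qquad\text{for every }v\in\mathcal X .
$$

*Proof.* Let $g_x=p_x^q$ for $x\in\mathcal D$, and $g_x=0$ otherwise. Pointwise on the output space, define positive functions $f_v\le\tilde f_v$ by

$$
f_v^q=\sum_{r\ge0}\theta^re^{-qKr^2}(W^rg)_v,\qquad\tilde f_v^{\,q}=\sum_{r\ge0}\theta^re^{-qKr^2/2}(W^rg)_v .
$$

Positivity follows from the connectedness of the graph. The term $r=0$ shows that $f_x\ge p_x$ on $\mathcal D$.

*Mass.* If $x\in\mathcal D$ and $W^r(v,x)>0$, then $d(x,\pi(v))\le2r$ by (9). By (8), $H_q(p_x,p_{\pi(v)})\le e^{4q^2\rho^2r^2}=e^{qKr^2/2}$. Therefore

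$$
\Big(\int\tilde f_v\Big)^q\le H_q(\tilde f_v,p_{\pi(v)})\le\sum_{r\ge0}\theta^r=\frac1{1-\theta}.
$$

Since $q\ge2$ and $\theta\le1/8$, we obtain $\int f_v\le\int\tilde f_v\le1+\theta$.

*The average neighbor.* Fix $v$ and an output point. Define $\Lambda$ by

$$
e^{q\Lambda}=\sum_uW(v,u)(f_u/f_v)^q .
$$

Let $\sigma_r$ be the fraction of $f_v^q$ contributed by its $r$th term, so that $\sum_r\sigma_r=1$. Applying $W$ shifts the index of the series by one, and hence

$$
e^{q\Lambda}=\theta^{-1}\sum_{r\ge1}\sigma_re^{qK(2r-1)}\le\theta^{-1}\sum_{r\ge0}\sigma_re^{2qKr}.
$$

For any $\alpha\ge1$, we have $2r\le2\alpha+r^2/(2\alpha)$. By the concavity of $z\mapsto z^{1/\alpha}$,

$$
e^{q\Lambda}\le\theta^{-1}e^{2qK\alpha}\Big(\sum_r\sigma_re^{qKr^2/2}\Big)^{1/\alpha}=\theta^{-1}e^{2qK\alpha}(\tilde f_v/f_v)^{q/\alpha}.
$$

Raise this inequality to the power $\alpha/q$. By (13),

$$
(\alpha/q)\ln(1/\theta)\le\alpha\sqrt{K\ln(1/\theta)}\le K\alpha^2+\ln(1/\theta).
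$$

It follows that

$$
f_v\,e^{\alpha\Lambda-3K\alpha^2}\le\tilde f_v/\theta\qquad\text{for all }\alpha\ge1. \tag{14}
$$

*Individual neighbors.* Put $Y_u=\ln(f_u/f_v)-\Lambda$, so that $\sum_uW(v,u)e^{qY_u}=1$. Each neighbor has weight at least $1/(2\Delta)$, so $Y_u\le\ln(2\Delta)/q\le qK$ by (13). We claim that

$$
e^{\alpha Y_u-K\alpha^2}\le1+e^{qY_u}\qquad\text{for all }\alpha\ge1. \tag{15}
$$

For $\alpha\le q$, this holds because $e^{\alpha Y_u}\le\max\{1,e^{qY_u}\}$. For $\alpha>q$, it holds because $\alpha Y_u\le K\alpha^2$.

Multiplying (14) by (15) and taking the supremum over $\alpha$ gives

$$
f_v\,\psi(f_u/f_v)\le\theta^{-1}\tilde f_v\,(1+e^{qY_u}).
$$

Average over $u$ with weights $W(v,u)$, and integrate. The result is at most $2(1+\theta)/\theta\le3/\theta$. In particular, every $\Phi_{vu}(f)$ is finite, so $f$ is admissible. ∎

*Proof of (B).* We first find one admissible family that works on every edge. Let $\mathcal S$ be the set of real vectors, indexed by ordered pairs of neighbors, that dominate $(\Phi_{vu}(f))$ coordinatewise for some admissible $f$. This set is nonempty, convex, and closed under increasing any coordinate.

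Suppose that the constant vector $7/\theta$ is not in $\mathcal S$. Separate it from $\mathcal S$ by a hyperplane, whose normal vector $w\ne0$ must be nonnegative. After normalization, $w$ is a probability vector with

$$
\sum_{v,u}w_{vu}\Phi_{vu}(f)\ge7/\theta\qquad\text{for every admissible }f .
$$

Write $w_{vu}=w_vW'(v,u)$, where $w_v=\sum_uw_{vu}$ and $W'$ is a Markov kernel that moves to neighbors. Let $W$ be the equal mixture of $W'$ and the simple random walk. Lemma 4 applies to $W$, and $W'\le2W$. The family it supplies therefore makes the displayed sum at most $6/\theta$, a contradiction.

Hence some admissible $f$ has $\Phi_{vu}(f)\le7/\theta$ for all neighbors $u,v$. By the definition of $\psi$,

$$
H_\alpha(f_u,f_v)\le(7/\theta)\,e^{4K\alpha^2}\qquad\text{for all }\alpha\ge1 .
$$

Add to each $f_v$ an atom of mass $\theta$ at $\bot$, and let $M(v)$ be the normalized result. The atom adds $\theta$ to each $H_\alpha$, and it makes every total mass at least $\theta$. Lemma 2 therefore applies with $b=\ln(8/\theta)$ and $A=4K$. So $M$ has unrestricted budget $60000\,K\ln(16/\beta)$, which has the required form by (13).

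Finally, for $x\in\mathcal D$, the density of $M(x)$ is at least $p_x/(1+2\theta)$. Its total variation distance from $P_x$ is thus at most $2\theta=\beta$. ∎
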